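# Sharp Global Stability of Schrödinger Bridge Potentials without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformed Schrödinger potential $g^\star$ can be learned by minimizing the $L^2(\rho_T)$ residual of a normalized fixed-point equation $g=\mathcal T[g]$. Belomestny, Naumov, Puchkin and Suchkov bound the error by this residual near $g^\star$, for a compactly supported source and a target that decays faster than $e^{-2|y|^2/T}$. We prove a global bound for every source and every target of full support, with no moment, curvature or spectral assumption. For any absolutely continuous source, we show that the error is linear in the residual if and only if $1/g^\star\in L^2(\rho_T)$. When the optimal coupling has a spectral gap, we determine the modulus of stability up to constants. For a bounded source and a target with tails $e^{-b|y|^2}$, the threshold is $b=1/T$, and below it the optimal Hölder exponent is $2bT/(1+bT)$. The proofs replace linearization by an inequality for level sets. This inequality also shows that the potential and the drift are Lipschitz on compact sets with respect to the terminal law in total variation.

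## 1 INTRODUCTION

The Schrödinger bridge between probability measures $\rho_0,\rho_T$ on $\mathbb R^d$ is the process with these endpoint laws that has the least entropy relative to a reference process. If $q_T$ is the reference transition density, the joint law of the endpoints has the form

$$\pi^\star(dx,dy)=q_T(x,y)\,\nu_0(dx)\,\nu_T(dy).\tag{1}$$

This form makes sense even when the entropy is infinite. For a continuous positive kernel, any two probability measures have exactly one coupling (1) with $\sigma$-finite $\nu_0,\nu_T$ [Jamison, 1974, Theorem 3.2].

The transformed potential $g^\star(y)=\int q_T(x,y)\,\nu_0(dx)$ satisfies $\nu_T=\rho_T/g^\star$. It is a fixed point of the operator

$$\mathcal C[g](y)=\int\frac{q_T(x,y)}{D_g(x)}\,\rho_0(dx),\qquad D_g(x)=\int\frac{q_T(x,z)}{g(z)}\,\rho_T(dz).$$

Let $B_R$ be the closed ball of radius $R$ about the origin. Belomestny et al. [2026b] fix the scale by $\int_{B_R}d\rho_T/g^\star=1$ and set

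$$\mathcal T[g]=s(g)\,\mathcal C[g],\qquad s(g)=\int_{B_R}\frac{d\rho_T}{\mathcal C[g]},\qquad \mathcal R(g)=\|g-\mathcal T[g]\|^2_{L^2(\rho_T)}.$$

They estimate $g^\star$ by minimizing an empirical version of the risk $\mathcal R$, and they measure errors by

$$\|u\|_{H,R}=\tfrac12\operatorname*{ess\,osc}_{B_R}\,(u/g^\star),\qquad \|u\|_{R,\lambda}=\|u\|_{H,R}+\lambda\|u\|_{L^2(\mathbb R^d)}.$$

Their main theorem states that, for suitable $R$ and $\lambda$,

$$\|g-g^\star\|_{R,\lambda}^2\le C\,\mathcal R(g)\tag{2}$$

when $g$ is sufficiently close to $g^\star$. It assumes that $\rho_0$ has compact support and a density bounded below on a ball. It also assumes two-sided Gaussian bounds on $\rho_T$, with $\rho_T(y)\lesssim e^{-b|y|^2}$ for some $b>2/T$, and a Gaussian bound on $\rho_T/g^\star$. The condition $b>2/T$ excludes every fixed Gaussian target once $T$ is small. Since (2) is local, the resulting statistical guarantee holds only on the event that the estimator is already near $g^\star$. A global bound is posed there as an open problem.

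**Contributions**

- We prove a global stability bound for all $R$ and $T$, any source, and any target of full support (Theorem 2.1). It also controls the drift (Corollary 2.4).
- For every absolutely continuous source, we give a necessary and sufficient condition for the bound to be linear. Under a spectral gap we find the exact order of the best possible bound (Theorem 2.2).
- We compute this order for bounded sources, where the threshold $2/T$ becomes the sharp value $1/T$, and for bridges between isotropic Gaussians (Section 3).

**Related literature** The residual formulation and bounds on its risk are due to Belomestny et al. [2026a,b]. For bounded costs, stability follows from contraction in Hilbert's projective metric [Franklin and Lorenz, 1989, Chen et al., 2016]. In that setting the potentials are Lipschitz in the marginals for total variation [Luise et al., 2019] and for $W_1$ [Deligiannidis et al., 2024]; see also Carlier and Laborde [2020]. Belomestny [2026] studies residual stability in the supremum norm on compact spaces.

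For unbounded costs, Nutz and Wiesel [2023] prove stability of the potentials under an integrability condition, without a rate. Quantitative results on couplings or Sinkhorn iterates use moment or tail conditions [Eckstein and Nutz, 2022, Eckstein, 2025], or convexity and semiconcavity [Conforti et al., 2023, Chiarini et al., 2024]. We know of no earlier Lipschitz estimate for the potentials that is free of such conditions.

Two of our tools have classical antecedents. Summing the marginal equations over a set of columns is a familiar device in matrix scaling [Linial et al., 2000]. The truncated monotone iteration behind our lower bounds adapts an idea of Fortet [1940].

## 2 MAIN RESULTS

Two assumptions are in force throughout.

**(Q)** $q_T(x,y)=(2\pi T)^{-d/2}e^{-|x-y|^2/(2T)}$.

**(S)** $\operatorname{supp}\rho_T=\mathbb R^d$.

Call a Borel function $g:\mathbb R^d\to(0,\infty)$ *admissible* if $D_g<\infty$ $\rho_0$-a.e. By Tonelli's theorem, $p=\mathcal C[g]/g$ is then a probability density with respect to $\rho_T$, so $\mathcal C[g]$ is finite on a dense set. Since $e^{|y|^2/(2T)}\mathcal C[g](y)$ is convex, $\mathcal C[g]$ is finite, positive and continuous everywhere. The same argument applies to $g^\star$, which is admissible by (1). Put $g_-=\min_{B_R}g^\star$. The normalization gives $g_-\le1$.

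The measure $p\,\rho_T$ is the terminal law of the bridge generated by $g$. Its total variation distance from the target is

$$\Delta(g)=\sup_A\int_A(p-1)\,d\rho_T=\int(1-p)_+\,d\rho_T.$$

Fix $\gamma\in(0,1)$. Let $\mathcal G_\gamma$ be the set of *all* Borel functions $g:\mathbb R^d\to(0,\infty)$ that meet the two conditions imposed on hypothesis classes by Belomestny et al. [2026b]:

**(G1)** $\int_{B_R}d\rho_T/g=1$.

**(G2)** $g\ge\gamma g^\star$.

Such functions are admissible. Stability on $\mathcal G_\gamma$ is governed by

$$\Omega(\delta)=\sup\Big\{\int\varphi\,d\rho_T:\ 0\le\varphi\le1,\ \|\varphi g^\star\|_{L^2(\rho_T)}\le\delta\Big\}.$$

This is the largest mass that a residual of size $\delta$ can overlook. The function $\Omega$ is nondecreasing and concave. By the Cauchy–Schwarz inequality, for every Borel set $A$,

$$\Omega(\delta)\le\delta\,\|1_A/g^\star\|_{L^2(\rho_T)}+\rho_T(A^c).\tag{3}$$

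In particular, $\Omega(\delta)\to0$ as $\delta\to0$. Below, constants may depend on $\rho_0,\rho_T,T,R,\lambda,\gamma$, but not on $g$ or $\delta$.

**Theorem 2.1** (Global stability). *Let $\rho_0$ be any probability measure, and let $R,\lambda>0$ be arbitrary.*

*(i) Every admissible $g$ satisfies*
$$\min\{1,\|\mathcal T[g]-g^\star\|_{H,R}\}\le C\,\Delta(g).$$

*(ii) If $\rho_0$ has bounded support, every admissible $g$ satisfies*
$$\|\mathcal T[g]-g^\star\|_{R,\lambda}+\|\mathcal T[g]-g^\star\|_{L^\infty(\mathbb R^d)}\le C\,\Delta(g).$$

*(iii) Every $g\in\mathcal G_\gamma$ satisfies*
$$\Delta(g)\le\frac{3}{\gamma^2g_-}\,\Omega\big(\mathcal R(g)^{1/2}\big).$$

Part (i) is also a perturbation result. Let $\rho_T'=p\,\rho_T$ be a probability measure with $p>0$, and let $g'$ be the transformed potential of $(\rho_0,\rho_T')$. Then $g=g'/p$ has $\mathcal C[g]=g'$ and $\Delta(g)=\mathrm{TV}(\rho_T',\rho_T)$. So, up to scale, $g'$ is within $O(\mathrm{TV}(\rho_T',\rho_T))$ of $g^\star$ on every ball as this distance tends to zero.

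To state the converse, define the optimal modulus

$$\omega(\delta)=\sup\big\{\min\{1,\|\mathcal T[g]-g^\star\|_{H,R}\}:\ g\in\mathcal G_\gamma,\ \mathcal R(g)\le\delta^2\big\}.$$

Theorem 2.1 gives $\omega\le C\Omega$. For $(X,Y)\sim\pi^\star$ and bounded $u$, put $\mathcal D(u)=\mathbb E\operatorname{Var}(u(Y)\mid X)$. The *spectral gap* $\kappa\in[0,1]$ is the largest constant such that $\mathcal D(u)\ge\kappa\operatorname{Var}u(Y)$ for all bounded $u$.

**Theorem 2.2** (Sharpness). *Suppose that $\rho_0$ has a Lebesgue density.*

*(i) If $1/g^\star\in L^2(\rho_T)$, then $\omega(\delta)\asymp\delta$ on $(0,1]$. Otherwise $\omega(\delta)/\delta\to\infty$ as $\delta\to0$.*

*(ii) If $\kappa>0$, then $\omega(\delta)\asymp\Omega(\delta)$ on $(0,1]$.*

The functions that give the lower bounds satisfy $g=\mathcal T[g]$ on $B_R$, and the same lower bounds hold for $\|g-g^\star\|_{H,R}$ and $\|g-g^\star\|_{L^2(\rho_T)}$. For a bounded source, those used in (i) can be taken arbitrarily close to $g^\star$ in $\|\cdot\|_{R,\lambda}$. Restricting to a neighborhood therefore does not weaken the criterion.

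**Corollary 2.3.** *Let $\rho_0$ have bounded support and let $1/g^\star\in L^2(\rho_T)$. The latter holds if $\rho_T(y)\lesssim e^{-b|y|^2}$ with $b>1/T$. Then, for all $g\in\mathcal G_\gamma$,*

$$\|\mathcal T[g]-g^\star\|_{R,\lambda}^2+\|g-g^\star\|^2_{L^2(\rho_T)}\le C\,\mathcal R(g).$$

Thus a bound on $\mathbb E\mathcal R(\widehat g)$, for any estimator with values in $\mathcal G_\gamma$, bounds both expected errors without a localization event.

The strong norm is applied to $\mathcal T[g]$ because the risk is an integral and cannot detect a narrow spike of $g$. Proposition C.1 shows that, in the setting of Belomestny et al. [2026b], inequality (2) holds on a subset of $\mathcal G_\gamma$ exactly when

$$\|g-g^\star\|_{R,\lambda}\le K\|g-g^\star\|_{L^2(\rho_T)}\tag{4}$$

holds on that subset for some $K$. It also shows that (4) does not follow from (G1) and (G2), even locally. So (2) carries an implicit restriction on the class, which enters through equation (25) of that paper. On any class satisfying (4), Corollary 2.3 gives (2) itself, globally and for $b>1/T$. One example is a class inside a finite-dimensional space of bounded, continuous, square-integrable functions.

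The last result concerns the drift $\mathsf b_g(t,x)=\nabla_x\log\int q_{T-t}(x,z)\,\rho_T(dz)/g(z)$.

**Corollary 2.4.** *Let $\rho_0$ be any probability measure and let $K\subset(0,T)\times\mathbb R^d$ be compact. Every admissible $g$ satisfies*
$$\min\Big\{1,\sup_K|\mathsf b_g-\mathsf b_{g^\star}|\Big\}\le C_K\,\Delta(g).$$

### 2.1 SKETCH OF THE PROOF

Write $D^\star=D_{g^\star}$, so that $\nu_0=\rho_0/D^\star$. We discard the $\rho_0$-null set where $D^\star=\infty$. The density of $\pi^\star$ with respect to $\rho_0\otimes\rho_T$ is $k(x,y)=q_T(x,y)/(D^\star(x)g^\star(y))$. It defines the Markov operators

$$\mathsf Pu(x)=\int k(x,y)u(y)\,\rho_T(dy),\qquad \mathsf P^*v(y)=\int k(x,y)v(x)\,\rho_0(dx).$$

For admissible $g$, put $f=g^\star/g$ and $W_f=\mathsf P^*(1/\mathsf Pf)$, and abbreviate $s=s(g)$ and $\Delta=\Delta(g)$. Then

$$\mathsf Pf=D_g/D^\star,\qquad W_f=\mathcal C[g]/g^\star,\qquad p=fW_f.$$

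For $u\ge0$, Tonelli's theorem gives

$$\int up\,d\rho_T=\int\frac{\mathsf P(uf)}{\mathsf Pf}\,d\rho_0.\tag{5}$$

Let $m$ be the probability measure $1_{B_R}\rho_T/g^\star$. The continuous function $g^\star/\mathcal T[g]$ has $m$-integral one. Hence $\mathcal T[g](y_0)=g^\star(y_0)$ at some $y_0\in B_R$, and

$$\sup_{B_R}|\mathcal T[g]/g^\star-1|\le2\|\mathcal T[g]-g^\star\|_{H,R}.\tag{6}$$

Replacing $g^\star$ by $g$ makes every starting point send at least as much mass as before into each superlevel set of $f$. These contributions cannot cancel, so their integral is bounded by the error in the terminal law.

**Lemma 2.5.** *For every admissible $g$ and every $t>0$,*

$$\int\frac{\mathsf P(f-t)_+}{\mathsf Pf}\,\mathsf P1_{\{f\le t\}}\,d\rho_0\le\Delta,\qquad \int\frac{\mathsf P(t-f)_+}{\mathsf Pf}\,\mathsf P1_{\{f\ge t\}}\,d\rho_0\le\Delta.$$

*Proof.* Let $A$ be $\{f>t\}$ or $\{f\ge t\}$. Then $\mathsf P(f1_A)=t\,\mathsf P1_A+\mathsf P(f-t)_+$ and $\mathsf Pf=t+\mathsf P(f-t)_+-\mathsf P(t-f)_+$. Therefore

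$$\mathsf P(f1_A)-\mathsf Pf\cdot\mathsf P1_A=\mathsf P(f-t)_+\,\mathsf P1_{A^c}+\mathsf P(t-f)_+\,\mathsf P1_A.$$

Divide by $\mathsf Pf$ and integrate against $\rho_0$. By (5), the left side becomes $\int_A(p-1)\,d\rho_T\le\Delta$. Both terms on the right are nonnegative, and the two choices of $A$ give the two claims. □

For an unbounded source, the weights $\mathsf P1_E(x)$ can be small when $x$ is large. However, a set $E$ of nearly full mass surrounds a given ball, so $\mathsf P1_E(x)$ dominates $k(x,y)$ for $y$ in that ball, uniformly in $x$. Applying Lemma 2.5 at two extreme quantiles of $f$ then gives the following estimate, proved in Appendix A.

**Proposition 2.6.** *For every $L\ge R$ there is $C_L$ such that every admissible $g$ with $C_L\Delta\le1$ satisfies*

$$\mathsf P^*\Big(\frac{\mathsf P|f-s|}{\mathsf Pf}\Big)\le C_L\Delta\quad\text{on }B_L.$$

*Proof of Theorem 2.1.* (i) The claim is trivial if $C_R\Delta>1$. Otherwise apply Proposition 2.6 to the identity

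$$\mathcal T[g]/g^\star-1=sW_f-1=\mathsf P^*\big(\mathsf P(s-f)/\mathsf Pf\big).$$

(ii) Let $q_+=\sup q_T$, and let $q_->0$ be the minimum of $q_T$ on $\operatorname{supp}\rho_0\times B_R$. Put $\mu_g=\rho_0/D_g$, and write $\|\xi\|_1=|\xi|(\mathbb R^d)$ for a signed measure $\xi$. For any $t>0$,

$$q_-|s-t|\,\|\mu_g\|_1\le|s-t|\,\mathcal C[g](y_0)=|g^\star(y_0)-t\,\mathcal C[g](y_0)|\le q_+\|t\mu_g-\nu_0\|_1.$$

Hence

$$\|s\mu_g-\nu_0\|_1\le\frac{2q_+}{q_-}\|t\mu_g-\nu_0\|_1.\tag{7}$$

Take $t$ to be a median of $f$ under $m$. Both weights in Lemma 2.5 are then at least $q_-/(2D^\star)$, so

$$\|t\mu_g-\nu_0\|_1=\int\frac{|t-\mathsf Pf|}{D^\star\,\mathsf Pf}\,d\rho_0\le\frac{4\Delta}{q_-}.$$

Now $\mathcal T[g]-g^\star=\int q_T(x,\cdot)\,(s\mu_g-\nu_0)(dx)$ and $\|q_T(x,\cdot)\|_{L^2(\mathbb R^d)}\le q_+^{1/2}$. This proves (ii) with

$$C=8q_+q_-^{-2}\big(q_++q_+/g_-+\lambda q_+^{1/2}\big).$$

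(iii) Put $\zeta=1-sp=(g-\mathcal T[g])/g$, which is less than one, and $\varphi=\min\{1,|\zeta|\}$. By (G2), $\gamma\varphi g^\star\le|g-\mathcal T[g]|$. Thus

$$\int\varphi\,d\rho_T\le\gamma^{-1}\Omega\big(\mathcal R(g)^{1/2}\big).\tag{8}$$

If $s\le1$, then $(1-p)_+\le\varphi$ and the claim follows.

Suppose $s>1$ and put $\vartheta=1-1/s$. Then $1-p=\vartheta+\zeta/s$, so $\Delta\le\vartheta+\int\varphi\,d\rho_T$. To bound $\vartheta$, let $G=\{|\zeta|\le1\}$. By (5) and the inequality $u^2/a\ge2u-a$,

$$\int_Gfp\,d\rho_T=\int\frac{\mathsf P(f^21_G)}{\mathsf Pf}\,d\rho_0\ge2\int_Gf\,d\rho_T-\int f\,d\rho_T.$$

Equivalently, $\int_Gf(1-p)\,d\rho_T\le\int_{G^c}f\,d\rho_T$. Substituting for $1-p$ gives

$$\vartheta\int_Gf\,d\rho_T\le\int_Gf|\zeta|\,d\rho_T+\int_{G^c}f\,d\rho_T=\int f\varphi\,d\rho_T.$$

The last integral also bounds $\vartheta\int_{G^c}f\,d\rho_T$. By (G2) we have $f\le1/\gamma$, and by (G1) we have $\int f\,d\rho_T\ge g_-\int f\,dm=g_-$. Hence $\vartheta\le2(\gamma g_-)^{-1}\int\varphi\,d\rho_T$. Combine this with (8) and $\gamma g_-\le1$. □

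For a bounded source, the proofs of (ii) and (iii) apply unchanged to any bounded, continuous, positive transition density.

*Proof of Corollary 2.3.* Combine (ii) and (iii) with (3) for $A=\mathbb R^d$, and use

$$\|g-g^\star\|_{L^2(\rho_T)}\le\mathcal R(g)^{1/2}+\|\mathcal T[g]-g^\star\|_\infty.$$

For the tail condition, let $\operatorname{supp}\rho_0\subset B_{R_0}$. The function

$$\ell(y)=\frac{g^\star(y)}{q_T(0,y)}=\int e^{x\cdot y/T-|x|^2/(2T)}\,\nu_0(dx)$$

satisfies

$$|\log\ell(y)-\log\ell(0)|\le R_0|y|/T.\tag{9}$$

So $1/g^\star\in L^2(\rho_T)$ when $b>1/T$. □

Theorem 2.2 is proved in Appendix B. There we construct functions that solve $g=\mathcal T[g]$ exactly on a large ball but send extra mass to the region where $g^\star$ is small. We then show that this mass produces a proportional error on $B_R$.

## 3 EXAMPLES

The proofs for this section are in Appendix C.

**Proposition 3.1** (Bounded source). *Let $\rho_0$ have a density with bounded support. Let $\rho_T$ have a density with $\log\rho_T(y)=-b|y|^2+o(|y|^2)$ as $|y|\to\infty$, where $b>0$. Then $\kappa>0$, and as $\delta\to0$,*

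$$\omega(\delta)\asymp\delta\quad\text{if }bT>1,\qquad \omega(\delta)=\delta^{\frac{2bT}{1+bT}+o(1)}\quad\text{if }bT\le1.$$

*In the critical case $\rho_T(y)\asymp e^{-|y|^2/T}$, we have $\omega(\delta)\asymp\delta$ if and only if the origin is interior to the convex hull of $\operatorname{supp}\rho_0$.*

Heavy tails are covered too. Suppose the source is bounded and $\rho_T$ has a finite moment of order $\alpha>0$. Taking $A=B_M$ with $M^2=T\log(1/\delta)$ in (3), and using (9), gives $\omega(\delta)=O(\log^{-\alpha/2}(1/\delta))$.

The main benchmarks of Belomestny et al. [2026b] have Gaussian sources, which their theorem does not cover.

**Proposition 3.2** (Gaussian to Gaussian). *Let $\rho_0,\rho_T$ be Gaussian with arbitrary means and covariances $\sigma_0^2I$, $\sigma_T^2I$, where $\sigma_0,\sigma_T>0$. Put $S=(T^2+4\sigma_0^2\sigma_T^2)^{1/2}$. Then $\omega(\delta)\asymp\delta$ if and only if $S>2\sigma_T^2$. Otherwise*

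$$\omega(\delta)=\delta^{\frac{2T}{2T+2\sigma_T^2-S}+o(1)}.$$

## 4 CONCLUSION

Global stability of the Schrödinger fixed point requires neither light tails nor contraction. The relative residual $\Delta(g)$ controls the potential and the drift on compact sets for every source and every target of full support. The tail threshold comes from the quadratic loss, which gives little weight to errors where $g^\star$ is small. This suggests training with a relative residual when $T$ is small.

Three questions remain open here:

- We do not determine the order of $\omega$ when $\kappa=0$ and $1/g^\star\notin L^2(\rho_T)$.
- Our constants are not optimized in $T$ or $d$. The explicit one for bounded sources is exponential in $1/T$.
- Our results are deterministic. Sample complexity bounds in the same generality would also require control of the empirical risk under heavy tails.

## A PROOF OF THE UPPER BOUNDS

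Fix a bounded Borel set $F$ with $\rho_0(F)\ge1/2$ on which $D^\star$ is bounded. For every $M$, the kernel $k$ is bounded below by a positive constant on $F\times B_M$. Choosing $M$ with $\rho_T(B_M^c)\le\eta/2$ shows that, for $\eta\in(0,1)$,

$$c(\eta):=\inf\{\mathsf P1_E(x):x\in F,\ \rho_T(E)\ge\eta\}>0.\tag{10}$$

**Lemma A.1.** *Let $\alpha$ be a probability measure and let $w\ge0$ be Borel and positive $\alpha$-a.e. Let $K$ be a compact subset of the interior of the convex hull of $\operatorname{supp}\alpha$. There are $\eta\in(0,1/4]$ and $r,\Lambda>0$ such that, whenever $\alpha(E)\ge1-\eta$,*

$$q_T(x,y)\le\Lambda e^{-r|x|/T}\int_Eq_T(x,z)\,w(z)\,\alpha(dz)\qquad(x\in\mathbb R^d,\ y\in K).$$

*Proof.* Cover $K$ by finitely many open cubes whose vertices lie in the convex hull. Each vertex is a finite convex combination of support points. So there are $z_1,\dots,z_J\in\operatorname{supp}\alpha$ and $r>0$ with $K+B_{2r}\subset\operatorname{conv}\{z_1,\dots,z_J\}$. Put $4\eta=\min_j\alpha(z_j+B_r)$ and $M=r+\max_j|z_j|$. Choose $w_0>0$ with $\alpha(w<w_0)\le\eta$.

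Given $x\in\mathbb R^d$ and $y\in K$, some $j$ satisfies $x\cdot z_j\ge x\cdot y+2r|x|$. For $z\in z_j+B_r$,

$$\frac{q_T(x,z)}{q_T(x,y)}=\exp\Big(\frac{x\cdot(z-y)}T+\frac{|y|^2-|z|^2}{2T}\Big)\ge e^{r|x|/T-M^2/(2T)}.$$

Integrate over $E\cap(z_j+B_r)\cap\{w\ge w_0\}$, which has mass at least $2\eta$. □

*Proof of Proposition 2.6.* Apply Lemma A.1 with $\alpha=\rho_T$, $w=1/g^\star$ and $K=B_L$, and divide by $D^\star(x)g^\star(y)$. This gives $\eta\in(0,1/4]$ and a constant $\Lambda$, both independent of $g$, such that

$$k(x,y)\le\Lambda\,\mathsf P1_E(x)\qquad\text{if }y\in B_L\text{ and }\rho_T(E)\ge1-\eta.\tag{11}$$

Put $c=c(\eta)$, $C'=2\Lambda+16/c$ and $C_L=5C'$, and assume $C_L\Delta\le1$.

Let $0<t_-\le t_+<\infty$ be the $\eta$- and $(1-\eta)$-quantiles of $f$ under $\rho_T$. The sets $\{f\le t_+\}$ and $\{f\ge t_-\}$ have mass at least $1-\eta$. Lemma 2.5 and (11) give, on $B_L$,

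$$\mathsf P^*\Big(\frac{\mathsf P(f-t_+)_+}{\mathsf Pf}\Big)\le\Lambda\Delta,\qquad\mathsf P^*\Big(\frac{\mathsf P(t_--f)_+}{\mathsf Pf}\Big)\le\Lambda\Delta.\tag{12}$$

The second bound implies $t_-W_f\le1+\Lambda\Delta\le2$ on $B_L$.

Next we show that the two quantiles are close. The sets $\{f\le t_-\}$ and $\{f\ge t_+\}$ have mass at least $\eta$. Lemma 2.5 and (10) give

$$\int_F\frac{\mathsf P(f-t_-)_++\mathsf P(t_+-f)_+}{\mathsf Pf}\,d\rho_0\le\frac{2\Delta}c.$$

Checking the cases $f\ge t_+$ and $f<t_+$ shows that

$$(f-t_-)_++(t_+-f)_+\ge(1-t_-/t_+)f.$$

Hence $1-t_-/t_+\le4\Delta/c\le1/2$, and so $t_+/t_--1\le8\Delta/c$.

Since $|f-t_-|\le(f-t_+)_++(t_--f)_++(t_+-t_-)$, we obtain from (12), on $B_L$,

$$\mathsf P^*\Big(\frac{\mathsf P|f-t_-|}{\mathsf Pf}\Big)\le2\Lambda\Delta+\Big(\frac{t_+}{t_-}-1\Big)t_-W_f\le C'\Delta.\tag{13}$$

In particular, $|t_-W_f-1|\le C'\Delta$ on $B_L$. At $y_0$ we have $W_f=1/s$, so $|t_-/s-1|\le C'\Delta\le1/2$ and $|s/t_--1|\le2C'\Delta$. Thus $|s-t_-|W_f\le4C'\Delta$ on $B_L$. Adding this to (13) proves the claim. □

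*Proof of Corollary 2.4.* We may assume that $\Delta$ is smaller than a fixed constant. Use Proposition 2.6 at $y=0$. Since $k(\cdot,0)$ is bounded below on $F$, there is $x'\in F$ with $\mathsf Pf(x')<\infty$ and

$$\mathsf P|f-s|(x')\le C\Delta\,\mathsf Pf(x')\le C\Delta\big(s+\mathsf P|f-s|(x')\big).$$

Absorbing the last term, and using the bound on $D^\star$ over $F$, we get

$$\int q_T(x',z)\Big|\frac1{sg(z)}-\frac1{g^\star(z)}\Big|\,\rho_T(dz)\le C\Delta.$$

On $K$, the variance $T-t$ stays in a compact subset of $(0,T)$. Hence, for $(t,x)\in K$, $x'\in F$ and all $z$,

$$q_{T-t}(x,z)+|\nabla_xq_{T-t}(x,z)|\le C_K\,q_T(x',z).$$

Put $H_g(t,x)=\int q_{T-t}(x,z)\,\rho_T(dz)/(sg(z))$. It follows that $|H_g-H_{g^\star}|+|\nabla_xH_g-\nabla_xH_{g^\star}|\le C_K\Delta$ on $K$. There $H_{g^\star}$ is bounded away from zero and has bounded gradient. Since $\mathsf b_g=\nabla_xH_g/H_g$, the claim follows. □

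## B PROOF OF THE LOWER BOUNDS

In this section $\rho_0$ has a density. The first lemma shows that a uniform loss of mass on a large ball must be visible on $B_R$.

**Lemma B.1.** *There are $L\ge R$ and $\varepsilon_0,c_0>0$ with the following property. Suppose that $g\in\mathcal G_\gamma$, $0<\varepsilon\le\varepsilon_0$, $\Delta(g)\le\varepsilon$, and $g=(1+\varepsilon)\mathcal C[g]$ on $B_L$. Then*

$$\|(g-g^\star)1_{B_R}\|_{L^2(\rho_T)}\ge c_0\varepsilon.$$

*Proof.* Suppose not. Then there are $g_n$ satisfying the hypotheses with $L_n\to\infty$ and $\varepsilon_n\to0$, for which the norm is $o(\varepsilon_n)$. By (G1), $s_n:=s(g_n)=1+\varepsilon_n$, so $g_n=\mathcal T[g_n]$ on $B_{L_n}$. Put $f_n=g^\star/g_n$ and

$$\xi_n=\frac1{\varepsilon_n}\Big(\frac{s_n}{\mathsf Pf_n}-1\Big)\nu_0,\qquad u_n=\int q_T(x,\cdot)\,\xi_n(dx)=\frac{\mathcal T[g_n]-g^\star}{\varepsilon_n}.$$

We will compute the limit of the signed measures $\xi_n$ in two incompatible ways.

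*Step 1: a subsequence of $\xi_n$ tends to zero.* By Proposition 2.6, for each $L\ge R$ and all large $n$,

$$\int q_T(x,y)\,|\xi_n|(dx)\le C_Lg^\star(y)\qquad(y\in B_L).$$

So every exponential moment of $e^{-|x|^2/(2T)}|\xi_n|$ is eventually bounded. Along a subsequence, the positive and negative parts of $e^{-|x|^2/(2T)}\xi_n$ converge weakly, and their Laplace transforms converge everywhere. Thus $u_n\to u$ pointwise and locally boundedly, where $u$ is a Gaussian times the Laplace transform of the limiting signed measure.

By Fatou's lemma, $u=0$ $\rho_T$-a.e. on $B_R$. By (S) and analyticity, $u\equiv0$, so the limiting measure vanishes. Therefore

$$\int\psi\,d\xi_n\to0\qquad\text{for all }\psi\in C_c(\mathbb R^d).\tag{14}$$

Put $\tau_n=\varepsilon_n^{-1}|f_n-1|\,\nu_T$. On $B_{L_n}$ we have $|f_n-1|/\varepsilon_n\le|u_n|/(\gamma g^\star)$. Hence $\tau_n(B_M)\to0$ for every $M$.

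*Step 2: the tails of $\tau_n$ do not affect interior starting points.* Proposition 2.6 at $y=0$, together with $\mathsf Pf_n\le1/\gamma$ and $s_n-1=\varepsilon_n$, gives

$$\int k(x',0)\,\mathsf P|f_n-1|(x')\,\rho_0(dx')\le C\varepsilon_n.$$

With $w=k(\cdot,0)/D^\star$, this reads

$$\iint q_T(x',z)\,w(x')\,\rho_0(dx')\,\tau_n(dz)\le C.\tag{15}$$

Let $U$ be the interior of the convex hull of $\operatorname{supp}\rho_0$. Boundaries of convex sets are Lebesgue-null, so $\rho_0(U)=1$. Choose $0\le\psi\in C_c(U)$ with $\int\psi\,d\rho_0>0$, and let $K=\operatorname{supp}\psi$. Apply Lemma A.1 with $\alpha=\rho_0$ and $E=\mathbb R^d$. By the symmetry of $q_T$ and (15),

$$\sup_{x\in K}\int q_T(x,z)\,\tau_n(dz)\le(2\pi T)^{-d/2}\tau_n(B_M)+C\Lambda e^{-rM/T}.$$

Let $n\to\infty$ and then $M\to\infty$. Since $D^\star$ is bounded away from zero on $K$, we obtain $\mathsf P|f_n-1|=o(\varepsilon_n)$ uniformly on $K$.

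As $s_n=1+\varepsilon_n$, it follows that $d\xi_n/d\nu_0\to1$ uniformly on $K$. Hence $\int\psi\,d\xi_n\to\int\psi\,d\nu_0>0$, which contradicts (14). □

For $v\in(0,1/4]$, define

$$I(v)=\inf\{\mathcal D(u):u\text{ bounded},\ \rho_T(u\le0)\ge v,\ \rho_T(u\ge1)\ge v\}.$$

For such $u$, we have $\operatorname{Var}(u(Y)\mid X=x)\ge\mathsf P1_{\{u\le0\}}(x)\,\mathsf P1_{\{u\ge1\}}(x)$ and $\operatorname{Var}u(Y)\ge v/2$. By (10) and the definition of $\kappa$,

$$I(v)\ge c(v)^2/2>0,\qquad I(v)\ge\kappa v/2.\tag{16}$$

**Lemma B.2.** *Let $\varphi:\mathbb R^d\to[0,1]$ be Borel with $v=\frac14\int\varphi\,d\rho_T>0$. Let $\beta,\theta\in(0,1)$ and $\varepsilon=2\theta v$, and assume $\varepsilon<(1-\beta)^2I(v)$. Then there is a Borel function $h:\mathbb R^d\to(0,1]$ such that $\rho_T(h<\beta)\le v$ and, everywhere,*

$$1\le(1+\varepsilon)\,hW_h\le1+\theta\varphi1_{\{h\ge\beta\}}.\tag{17}$$

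*Proof.* Set $h_0=1$ and

$$a_n=\frac{1+\theta\varphi1_{\{h_n\ge\beta\}}}{1+\varepsilon},\qquad h_{n+1}=\min\{1,a_n/W_{h_n}\}.$$

The map $h_n\mapsto h_{n+1}$ preserves order and $h_1\le h_0$. So $h_n$ decreases to a limit $h$. Also $(1+\varepsilon)^{-n}\le h_n\le1$, which gives $W_{h_n}\ge1$. The probability densities $p_n=h_nW_{h_n}$ therefore satisfy

$$p_n\ge h_{n+1}W_{h_n}=\min\{W_{h_n},a_n\}\ge(1+\varepsilon)^{-1}.\tag{18}$$

By $\mathsf Ph_n\le1$, (5) and (18),

$$\mathcal D(h_n)\le\int\frac{\mathsf P(h_n^2)-(\mathsf Ph_n)^2}{\mathsf Ph_n}\,d\rho_0=\int h_n(p_n-1)\,d\rho_T\le\int(1-p_n)_+\,d\rho_T\le\varepsilon.\tag{19}$$

We show by induction that $\rho_T(h_n<\beta)\le v$. This is clear for $n=0$. Assume it for $n$, and let $Z=\{h_{n+1}=1\}$. We have $p_n\ge1$ on $Z$ and $p_n\ge a_n$ off $Z$. Since $p_n$ integrates to one, $\int_{Z^c}(a_n-1)\,d\rho_T\le0$. Hence

$$\theta\rho_T(Z)\ge(1+\varepsilon)\int_Z(a_n-1)\,d\rho_T\ge(1+\varepsilon)\int(a_n-1)\,d\rho_T\ge3\theta v-\varepsilon=\theta v.$$

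If $\rho_T(h_{n+1}<\beta)>v$, then $(h_{n+1}-\beta)/(1-\beta)$ is a competitor in the definition of $I(v)$. This gives $\mathcal D(h_{n+1})\ge(1-\beta)^2I(v)>\varepsilon$, contrary to (19). The induction is complete.

In the limit, $\rho_T(h<\beta)\le v<1$, so $\mathsf Ph>0$. Let $N=\{h=0\}$. By (18), (5) and dominated convergence,

$$\frac{\rho_T(N)}{1+\varepsilon}\le\int\frac{\mathsf P(h_n1_N)}{\mathsf Ph_n}\,d\rho_0\to0.$$

Thus $g^\star/h$ agrees $\rho_T$-a.e. with an admissible function, and $W_h$ is finite everywhere. Finally, $W_{h_n}\uparrow W_h$ and $a_n\downarrow a:=(1+\theta\varphi1_{\{h\ge\beta\}})/(1+\varepsilon)$. So $h=\min\{1,a/W_h\}>0$ everywhere, and $hW_h=\min\{W_h,a\}$ satisfies (17). □

*Proof of Theorem 2.2.* The upper bounds follow from Theorem 2.1 and (3).

For the lower bounds, put $\beta=\sqrt\gamma$. Take $L$ from Lemma B.1, and enlarge it so that $\rho_T(B_L^c)\le\min\{\varepsilon_0,(1-\beta)g_-\}$. Let $\varphi$ vanish on $B_L$, and let $\theta,v,\varepsilon,h$ be as in Lemma B.2. Then $\varepsilon\le\varepsilon_0$ and $m(h<\beta)\le v/g_-\le1-\beta$. Hence $\bar h=\int h\,dm$ lies in $[\gamma,1]$, and

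$$g=\bar h\,g^\star/h\in\mathcal G_\gamma.$$

For this function, $p=hW_h$. By (17), $\Delta(g)\le\varepsilon$ and $g=(1+\varepsilon)\mathcal C[g]$ on $B_L$. In particular $s(g)=1+\varepsilon$, and (17) gives

$$0\le\mathcal T[g]-g\le\theta\varphi1_{\{h\ge\beta\}}\,g\le\beta^{-1}\theta\varphi g^\star.\tag{20}$$

Lemma B.1 and (6) now yield

$$\omega\big(\beta^{-1}\theta\|\varphi g^\star\|_{L^2(\rho_T)}\big)\ge c_1\theta\int\varphi\,d\rho_T,\tag{21}$$

where $c_1>0$ does not depend on $\varphi$ or $\theta$.

(i) Fix $M>L$, and let $\varphi$ be a small multiple of $(g^\star)^{-2}1_{B_M\setminus B_L}$. By the first bound in (16), every sufficiently small $\theta$ is allowed. So (21) gives

$$\liminf_{\delta\to0}\frac{\omega(\delta)}\delta\ge c_1\beta\,\|1_{B_M\setminus B_L}/g^\star\|_{L^2(\rho_T)}.$$

The right side is positive, which with the monotonicity of $\omega$ gives $\omega(\delta)\ge c\delta$ on $(0,1]$. If $1/g^\star\notin L^2(\rho_T)$, the right side tends to infinity with $M$. For a bounded source, (20) and Theorem 2.1(ii) also show that $\|g-g^\star\|_{R,\lambda}=O(\theta)$.

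(ii) By the second bound in (16), $\theta=\beta(1-\beta)^2\kappa/8$ is allowed for every $\varphi$. Define $\Omega_L$ like $\Omega$, but with $\varphi$ required to vanish on $B_L$. Since $\theta\le\beta$, (21) gives $\omega\ge c_1\theta\,\Omega_L$. For $\delta\le1$ we have $\Omega_L(\delta)\ge\delta\,\Omega_L(1)$, and $\Omega_L(1)>0$ by (S). Therefore

$$\Omega(\delta)\le\Omega_L(\delta)+\delta\,\|1_{B_L}/g^\star\|_{L^2(\rho_T)}\le C\,\Omega_L(\delta).\qquad\square$$

## C FURTHER DETAILS OF THE EXAMPLES AND THE NORM

Suppose that $\log\rho_T(y)=-b|y|^2+o(|y|^2)$ and $\log g^\star(y)=-a|y|^2+o(|y|^2)$, with $0<b\le2a$. Then

$$\Omega(\delta)=\delta^{2b/(b+2a)+o(1)}.\tag{22}$$

To see this, define $M$ by $\delta=e^{-(a+b/2)M^2}$. With $A=B_M$, both terms in (3) are at most $e^{-bM^2+o(M^2)}$. Conversely, $\|1_{B_M^c}g^\star\|_{L^2(\rho_T)}=\delta e^{o(M^2)}$. So a function $\varphi=e^{-o(M^2)}1_{B_M^c}$ is feasible, and its integral is $e^{-bM^2+o(M^2)}$.

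*Proof of Proposition 3.1.* By (9), $q_T(x,y)/g^\star(y)\le Ce^{2R_0|y|/T}$ for $x\in\operatorname{supp}\rho_0$. Hence $D^\star$ is bounded there, and $\mathsf P(x,\cdot)\ge\kappa_0m$ for some $\kappa_0>0$. By Jensen's inequality,

$$\operatorname{Var}(u(Y)\mid X=x)\ge\kappa_0\Big(\mathsf Pu(x)-\int u\,dm\Big)^2.$$

Thus $\operatorname{Var}u(Y)=\mathcal D(u)+\operatorname{Var}\mathsf Pu(X)\le(1+1/\kappa_0)\mathcal D(u)$, and $\kappa>0$. The rates follow from Theorem 2.2, (9) and (22) with $a=1/(2T)$.

In the critical case, $\rho_T/(g^\star)^2\asymp\ell^{-2}$. If the origin is interior to the convex hull, apply Lemma A.1 with $\alpha=\rho_0$, $w=1/D^\star$ and $K=\{0\}$. It gives $\ell(y)\ge ce^{r|y|/T}$, so $\ell^{-2}$ is integrable. Otherwise some unit vector $e$ satisfies $x\cdot e\le0$ on $\operatorname{supp}\rho_0$. Then $\ell$ is bounded on $\mathbb R_+e+B_1$, a set of infinite volume, so $\ell^{-2}$ is not integrable. Apply Theorem 2.2(i). □

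*Proof of Proposition 3.2.* Put $\varsigma=(S-T)/2$, so that $\sigma_0^2\sigma_T^2-\varsigma^2=T\varsigma$. The Gaussian coupling with cross-covariance $\varsigma I$ has cross term $x\cdot y/T$ in its log-density. It therefore has the form (1) and equals $\pi^\star$; see also Bunne et al. [2023]. Expansion in Hermite polynomials gives $\kappa=1-\varsigma^2/(\sigma_0^2\sigma_T^2)>0$.

Since $\nabla\log g^\star(y)=(\mathbb E[X\mid Y=y]-y)/T$, the function $\log g^\star$ equals $-a|y|^2$ plus an affine function, where $a=(\sigma_T^2-\varsigma)/(2\sigma_T^2T)$. With $b=1/(2\sigma_T^2)$, we have $1/g^\star\in L^2(\rho_T)$ exactly when $b>2a$, that is, when $S>2\sigma_T^2$. Apply Theorem 2.2 and (22). □

**Proposition C.1.** *Let $\rho_0$ have bounded support, and let $\rho_T$ have a positive density with $\rho_T(y)\lesssim e^{-b|y|^2}$ for some $b>1/T$. Then*

$$\mathcal R(g)\asymp\|g-g^\star\|^2_{L^2(\rho_T)}\qquad\text{on }\mathcal G_\gamma.$$

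*Consequently, (2) and (4) are equivalent on any subset of $\mathcal G_\gamma$. Both fail on the intersection of $\mathcal G_\gamma$ with any $\|\cdot\|_{R,\lambda}$-neighborhood of $g^\star$.*

*Proof.* One direction of the comparison is Corollary 2.3. For the other, (G2) and (9) give, uniformly in $x\in\operatorname{supp}\rho_0$,

$$|D_g(x)-D^\star(x)|\le\gamma^{-1}\Big\|\frac{q_T(x,\cdot)}{(g^\star)^2}\Big\|_{L^2(\rho_T)}\|g-g^\star\|_{L^2(\rho_T)}\le C\|g-g^\star\|_{L^2(\rho_T)}.$$

By (G1), both $D_g$ and $D^\star$ are at least $q_-$ there. Hence $\|\mu_g-\nu_0\|_1\le C\|g-g^\star\|_{L^2(\rho_T)}$. Inequality (7) with $t=1$ gives the same bound for $\|\mathcal T[g]-g^\star\|_\infty$, and so for $\mathcal R(g)^{1/2}$.

For the last claim, fix $0<a<\min\{1,1/\gamma-1\}$. Choose disjoint sets $A_n,A_n'\subset B_R$ of equal positive $m$-measure whose volumes tend to zero, and put

$$g_n=\frac{g^\star}{1+a1_{A_n}-a1_{A_n'}}\in\mathcal G_\gamma.$$

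Then $\|g_n-g^\star\|_{L^2(\rho_T)}\to0$, while $\|g_n-g^\star\|_{R,\lambda}\to a/(1-a^2)$. This limit is positive and can be made arbitrarily small. □
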